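# Which Nodes See the Zeros? A Sandpile Law for Support Recognition by Decentralized Smoothing ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract**—A device in a sensor network benefits from a sparse model only if it can tell which coefficients vanish. The decentralized smoothing ADMM (DSAD) was proposed for quantile regression with non-convex penalties because its proximal steps produce exact zeros. This paper determines which nodes obtain them. We prove that the zero pattern of DSAD freezes after finitely many iterations, generally at a pattern different from that of its limit. The nodes reporting a zero are those that never topple in a two-sided divisible sandpile fed by the local quantile scores. Under a Gaussian design with large local samples, no network recognizes an inactive coefficient more often than an isolated node does. On lattices, we determine the recognition probability as the normalized penalty level $\kappa$ tends to zero. It is asymptotic to $2\kappa^2$ on a ring and to $2\kappa^2\log(1/\kappa)$ on a planar grid, and it has order $\kappa^{4/3}$ in three dimensions. With the penalty tuned to the pooled sample, DSAD converges to the oracle estimator with high probability, yet on average only about $2\log^2L$ of the $L$ grid nodes end up reporting a given zero.

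## I. Introduction

Networks of sensors often have to fit a common regression model without pooling their measurements. Quantile regression protects the fit against outliers. The smoothly clipped absolute deviation (SCAD) [2] and the minimax concave penalty (MCP) [3] remove irrelevant predictors with little bias.

Mirzaeifard, Ghaderyan and Werner [1] combined these tools in DSAD, which couples neighboring nodes through a smoothed total variation norm. Its main reported advantage over sub-gradient methods is *recognition accuracy*: the nodes return exact zeros for inactive coefficients. The evidence for this is numerical.

Existing theory does not say when this happens. The analyses of smoothing ADMM in [1], [4]–[6] concern stationarity. For quadratic consensus penalties, [7] bounds the estimation error, and [8] obtains support screening for a different algorithm based on hard thresholding. Proximal methods and ADMM, applied to a fixed objective, identify the support of a non-degenerate limit in finite time [9], [10]. Sparsity can be lost when a server averages local models [11], but DSAD reports the output of a proximal step. One might therefore expect every node eventually to show the support of the limit.

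We show that this expectation fails. Smoothing lets an edge transmit a force only when its endpoints disagree. A node whose score exceeds its own share of the penalty must pass on the excess, and it pulls other nodes away from zero in doing so.

The resulting problem is a two-sided version of the divisible sandpile of Levine and Peres [12]. For random masses, [13], [14] study stabilization, odometer growth and percolation in the one-sided model. Our sharp constants come from a lattice form of the identity behind Parisi–Sourlas dimensional reduction [15]. That reduction was proved in [16] for the one-point law of a planar continuum equation with a smooth convex potential and positive mass. Our problem is non-smooth and massless, and its exact zeros are a lattice-scale quantity. To our knowledge, their density has not been determined before.

The contributions are:

- The exact eventual zero pattern of DSAD (Theorem 1) and its law under a Gaussian design, from any initialization (Theorem 2).
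- A bound on recognition accuracy that holds for every network (Theorem 3).
- Sharp asymptotics on rings and planar grids, and the exact order on cubic grids (Theorem 4).

***Mathematical Notations***: Bold letters denote vectors and matrices, $\|\cdot\|$ is the Euclidean norm, and $\partial$ is the sub-differential. The indicator vector of a set $\mathcal U$ is $\mathbf 1_{\mathcal U}$, and $\bar\zeta$ is the mean of the entries of $\boldsymbol\zeta$. The graph Laplacian is $(\Delta\mathbf u)_l=\sum_{j\in\mathcal N_l}(u_l-u_j)$, where $\mathcal N_l$ is the set of neighbors of $l$. The standard normal distribution function is $\Phi$. We write $\lesssim$ for an inequality up to a constant factor, and $\asymp$ when it holds in both directions.

## II. Problem Formulation

Let $\mathcal G$ be a connected graph with $L\ge2$ nodes and edge set $\mathcal E$. Node $l$ holds $M$ samples $(\bar{\mathbf x}_i,y_i)$, $i\in\mathcal I_l$, where $\bar{\mathbf x}_i=[\mathbf x_i^{\mathrm T},1]^{\mathrm T}\in\mathbb R^{P+1}$. Put $n=ML$, $\rho_\tau(t)=\frac12|t|+(\tau-\frac12)t$, and $Q_l(\mathbf w)=\sum_{i\in\mathcal I_l}\rho_\tau(y_i-\bar{\mathbf x}_i^{\mathrm T}\mathbf w)$. The objective for $\mathbf W=(\mathbf w_1,\dots,\mathbf w_L)$ is

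$$
F(\mathbf W)=\sum_lQ_l(\mathbf w_l)+\omega\sum_{\{l,j\}\in\mathcal E}\|\mathbf w_l-\mathbf w_j\|_1+\mathcal P(\mathbf W),\tag{1}
$$

where $\mathcal P(\mathbf W)=M\sum_lP_{\lambda,\gamma}(\mathbf w_l)$ and $P_{\lambda,\gamma}(\mathbf w)=\sum_{p\le P}g(w_p)$.

The penalty $g$ is MCP or SCAD. It is non-negative, $\lambda$-Lipschitz, and constant for $|t|\ge\gamma\lambda$. The function $g(t)-\lambda|t|$ has a $\rho$-Lipschitz derivative that vanishes at zero, with $\rho=1/\gamma$ for MCP and $\rho=1/(\gamma-1)$ for SCAD.

At iteration $k$, DSAD replaces each absolute value in the first two sums of (1) by $f(\cdot,\mu_k)$, with $\mu_k=\beta/\sqrt k$. Here $f(t,\mu)=|t|$ for $|t|\ge\mu$, and $f(t,\mu)=t^2/(2\mu)+\mu/2$ otherwise. The residuals and the edge copies of $\mathbf w_l$ are split off with penalty parameters $c\sqrt k$ and $d\sqrt k$.

To write this compactly, let the affine map $\mathcal A(\mathbf W)$ stack the residuals multiplied by $\sqrt c$ and the edge copies multiplied by $\sqrt d$. Write the smoothed objective as $F_k=\mathcal P+\mathcal H_k\circ\mathcal A$. The augmented Lagrangian is

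$$
\mathcal L_k(\mathbf W,\mathbf v,\boldsymbol\Lambda)=\mathcal P(\mathbf W)+\mathcal H_k(\mathbf v)+\boldsymbol\Lambda^{\mathrm T}(\mathcal A(\mathbf W)-\mathbf v)+\tfrac{\sqrt k}2\|\mathcal A(\mathbf W)-\mathbf v\|^2 .
$$

Iteration $k$ minimizes $\mathcal L_k$ exactly over each entry of $\mathbf W$ in turn, and then over $\mathbf v$. It then adds $\sqrt k(\mathcal A(\mathbf W)-\mathbf v)$ to $\boldsymbol\Lambda$. We keep the conditions $\beta c\ge\sqrt{3/2}$ and $\beta d\ge\sqrt{20}\,\omega$ of [1]. Under them, $\nabla\mathcal H_k$ is Lipschitz with constant

$$\sqrt k\max\{1/(2\beta c),\,2\omega/(\beta d)\}\le\sqrt k/2.$$

We ask for the set $\{l:w_{l,p}^{(k)}=0\}$ when $k$ is large. The answer involves the system

$$
\Delta\mathbf u+\mathbf s=\boldsymbol\zeta,\qquad s_l\in\kappa\,\partial|u_l|\quad\text{for all }l.\tag{2}
$$

In sandpile terms, node $l$ starts with signed mass $\zeta_l$, sends $u_l$ to each neighbor, and retains $s_l\in[-\kappa,\kappa]$. Only saturated nodes send anything.

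If $|\bar\zeta|<\kappa$, then (2) is the optimality condition of the coercive convex function $\frac12\mathbf u^{\mathrm T}\Delta\mathbf u-\boldsymbol\zeta^{\mathrm T}\mathbf u+\kappa\|\mathbf u\|_1$. Its minimizers differ by constants, so $\mathbf s$ is unique. If $|\bar\zeta|\ge\kappa$, we set $\mathbf s=\kappa\operatorname{sign}(\bar\zeta)\mathbf 1$. Define

$$\mathcal Z(\boldsymbol\zeta,\kappa)=\{l:|s_l|<\kappa\}.$$

This set is unchanged when $\boldsymbol\zeta$ and $\kappa$ are scaled together.

Call $\boldsymbol\zeta$ *generic* if $|\bar\zeta|>\kappa$, or if $\mathcal Z$ is non-empty and equals $\{l:u_l=0\}$. In the second case $\mathbf u$ is unique. For fixed non-empty $\mathcal Z$ and fixed signs outside it, the map $(\mathbf u_{\mathcal Z^c},\mathbf s_{\mathcal Z})\mapsto\boldsymbol\zeta$ is an affine bijection. Also, $\mathcal Z=\emptyset$ and $|\bar\zeta|\le\kappa$ force $\sum_l\zeta_l\in\kappa\mathbb Z$. Hence the non-generic vectors lie in finitely many hyperplanes, the generic ones form an open set, and $\mathcal Z$ is locally constant on that set.

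## III. Zero Pattern of Decentralized Smoothing ADMM

We begin with a descent estimate in the manner of [4]. The convergence theorem of [1] is not used. Let $\mathcal L^{(k)}$ be the value of $\mathcal L_k$ after iteration $k$, and put

$$\delta_k=\sqrt k\,\|(\mathbf W^{(k)}-\mathbf W^{(k-1)},\mathbf v^{(k)}-\mathbf v^{(k-1)})\|.$$

**Lemma 1.** *There are $c_0,C>0$ such that, for large $k$, we have $\delta_k\le C$ and*

$$
\mathcal L^{(k)}\le\mathcal L^{(k-1)}-c_0\delta_k^2/\sqrt k+Ck^{-3/2},\tag{3}
$$

$$
\operatorname{dist}\big(\mathbf 0,\partial F_k(\mathbf W^{(k)})\big)+\sqrt k\,\big|\mathcal L^{(k)}-F_k(\mathbf W^{(k)})\big|\le C(\delta_k+1/k).\tag{4}
$$

*Proof.* The $\mathbf v$-step gives $\boldsymbol\Lambda^{(k)}=\nabla\mathcal H_k(\mathbf v^{(k)})$, which is bounded. Hence

$$\mathbf r^{(k)}:=\mathcal A(\mathbf W^{(k)})-\mathbf v^{(k)}=(\boldsymbol\Lambda^{(k)}-\boldsymbol\Lambda^{(k-1)})/\sqrt k=O(k^{-1/2}).$$

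Uniformly in their argument, $\mathcal H_k-\mathcal H_{k-1}=O(k^{-3/2})$ and $\nabla\mathcal H_k-\nabla\mathcal H_{k-1}=O(1/k)$. Updating the parameters therefore costs $O(k^{-3/2})$, and

$$\|\boldsymbol\Lambda^{(k)}-\boldsymbol\Lambda^{(k-1)}\|\le\tfrac{\sqrt k}2\|\mathbf v^{(k)}-\mathbf v^{(k-1)}\|+C/k.$$

For large $k$, each scalar subproblem is strongly convex with modulus of order $\sqrt k$. By induction along the sweep, its sub-gradients at the starting point are bounded, so its step is $O(k^{-1/2})$. This gives $\delta_k\le C$.

The sweep lowers $\mathcal L_k$ by at least $c_0\sqrt k\|\mathbf W^{(k)}-\mathbf W^{(k-1)}\|^2$. The $\mathbf v$-step lowers it by at least $\frac{\sqrt k}2\|\mathbf v^{(k)}-\mathbf v^{(k-1)}\|^2$. The dual step raises it by $\sqrt k\|\mathbf r^{(k)}\|^2\le\frac{\sqrt k}3\|\mathbf v^{(k)}-\mathbf v^{(k-1)}\|^2+Ck^{-5/2}$. This proves (3).

The optimality conditions of the sweep give $\mathbf 0\in\partial\mathcal P(\mathbf W^{(k)})+(\nabla\mathcal A)^{\mathrm T}\boldsymbol\Lambda^{(k)}+O(\delta_k)$. By smoothness of $\mathcal H_k$, the vector $\boldsymbol\Lambda^{(k)}$ is within $\sqrt k\|\mathbf r^{(k)}\|$ of $\nabla\mathcal H_k(\mathcal A(\mathbf W^{(k)}))$, and $|\mathcal L^{(k)}-F_k(\mathbf W^{(k)})|\le\sqrt k\|\mathbf r^{(k)}\|^2$. This proves (4). ∎

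Let $\mathbf w^*$ be stationary for the pooled objective $\sum_lQ_l+nP_{\lambda,\gamma}$. Thus there are $\psi_i\in\partial\rho_\tau(y_i-\bar{\mathbf x}_i^{\mathrm T}\mathbf w^*)$ whose *local scores* $\mathbf b_l=\sum_{i\in\mathcal I_l}\psi_i\bar{\mathbf x}_i$ satisfy $\sum_l\mathbf b_l\in n\,\partial P_{\lambda,\gamma}(\mathbf w^*)$. Let $\mathcal S$ be the support of $\mathbf w^*$ together with the intercept, and write $\mathbf b_{:,p}=(b_{l,p})_l$. We call $\mathbf w^*$ *regular* if:

1. Exactly $|\mathcal S|$ residuals vanish, their rows $\bar{\mathbf x}_{i,\mathcal S}$ are linearly independent, and their $\psi_i$ lie in $(\tau-1,\tau)$.
2. $|\sum_lb_{l,p}|<n\lambda$ for all $p\notin\mathcal S$.
3. $\|\mathbf b_{:,p}\|_1<\omega$ for all $p$.

**Theorem 1 (Zero Pattern).** *Let $\mathbf w^*$ be regular, and let $\mathbf W^*=(\mathbf w^*,\dots,\mathbf w^*)$ be a cluster point of DSAD. Then $\mathbf W^{(k)}=\mathbf W^*+O(k^{-1/2})$. Suppose that $p\notin\mathcal S$ and that $\mathbf b_{:,p}$ is generic at level $M\lambda$. Let $\mathbf u$ solve (2) with data $(\mathbf b_{:,p},M\lambda)$. Then $\omega w^{(k)}_{l,p}/\mu_k\to u_l$, and for all large $k$,*

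$$\{l:w_{l,p}^{(k)}=0\}=\mathcal Z(\mathbf b_{:,p},M\lambda).$$

*Proof.* *Step 1. Convergence of the iterates:* We claim that $\mathbf 0$ is interior to $\partial F(\mathbf W^*)$. Take a small target vector. By conditions 1 and 2, we can match its sum over the nodes by perturbing the free $\psi_i$ and a common penalty sub-gradient. The remaining imbalance can be routed along a spanning tree. The flows in coordinate $p$ are at most $\|\mathbf b_{:,p}\|_1$ plus a small error, so by condition 3 they are sub-gradients of the edge terms. This proves the claim.

Put $F^*=F(\mathbf W^*)$. Weak convexity now gives $F(\mathbf W)-F^*\ge c_1\|\mathbf W-\mathbf W^*\|$ near $\mathbf W^*$, for some $c_1>0$. Since $F_k-F=O(k^{-1/2})$ uniformly, Lemma 1 gives $F(\mathbf W^{(k')})\le F(\mathbf W^{(k)})+Ck^{-1/2}$ for $k'\ge k$. Thus $\limsup F(\mathbf W^{(k)})\le F^*$. The steps tend to zero, so the iterates are trapped near $\mathbf W^*$ and converge to it.

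*Step 2. Stationarity at the smoothing scale:* Define

$$\mathbf U^{(k)}=\sqrt k(\mathbf W^{(k)}-\mathbf W^*),\qquad J_k(\mathbf U)=\sqrt k\big(F_k(\mathbf W^*+\mathbf U/\sqrt k)-F^*\big),$$

and $e_k=\sqrt k(\mathcal L^{(k)}-F^*)$. Both $e_k$ and $J_k(\mathbf U^{(k)})$ lie between $c_1\|\mathbf U^{(k)}\|-C$ and $C\|\mathbf U^{(k)}\|+C$. From (3),

$$e_k\le e_{k-1}-c_0\delta_k^2+o(1).\tag{5}$$

By (4) and weak convexity, every $\mathbf U$ satisfies

$$J_k(\mathbf U^{(k)})\le J_k(\mathbf U)+C(\delta_k+1/k)\|\mathbf U^{(k)}-\mathbf U\|+Ck^{-1/2}\|\mathbf U^{(k)}-\mathbf U\|^2.\tag{6}$$

Take $\mathbf U=\mathbf 0$ and use $\mathbf U^{(k)}=o(\sqrt k)$. It follows that $\delta_k$ is bounded away from zero whenever $k$ and $e_k$ are large. In that case (5) gives $e_k\le e_{k-1}$. Hence $e_k$ and $\mathbf U^{(k)}$ are bounded.

Because $\sqrt kf(t/\sqrt k,\mu_k)=f(t,\beta)$, the functions $J_k$ converge locally uniformly. Let $e_*$ be the minimum of their limit over a closed ball containing all $\mathbf U^{(k)}$. By (4) and (6),

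$$e_*-o(1)\le e_k\le e_*+C\delta_k+o(1).$$

Fix $\epsilon>0$. For large $k$, (5) shows that $e_k>e_*+\epsilon$ forces $e_{k-1}-e_k$ to exceed a positive constant. Therefore $e_k\to e_*$, and (5) gives $\delta_k\to0$.

*Step 3. Identification of the limit:* By (4), there are $\mathbf s_l^{(k)}\in M\partial P_{\lambda,\gamma}(\mathbf w_l^{(k)})$ with

$$\mathbf s^{(k)}_l-\sum_{i\in\mathcal I_l}\psi_i^{(k)}\bar{\mathbf x}_i+\sum_{j\in\mathcal N_l}\operatorname{clip}_\omega\!\big(\omega(\mathbf w_l^{(k)}-\mathbf w_j^{(k)})/\mu_k\big)\to\mathbf 0.$$

Here $\psi_i^{(k)}$ is the derivative of the smoothed loss, and $\operatorname{clip}_\omega$ truncates each entry to $[-\omega,\omega]$. For non-zero limiting residuals, $\psi_i^{(k)}=\psi_i$ eventually. Summing over $l$ cancels the edge terms, so condition 1 gives $\psi_i^{(k)}\to\psi_i$ for all $i$.

Every cluster point $(\mathbf u,\mathbf s)$ of $(\omega w_{l,p}^{(k)}/\mu_k,\,s_{l,p}^{(k)})_l$ therefore satisfies

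$$\sum_{j\in\mathcal N_l}\operatorname{clip}_\omega(u_l-u_j)+s_l=b_{l,p},\qquad s_l\in M\lambda\,\partial|u_l|.$$

Sum this over $\{l:u_l>t\}$ for $t\ge0$, or over $\{l:u_l<t\}$ for $t\le0$. Each edge flow is then seen to have size at most $\|\mathbf b_{:,p}\|_1<\omega$. The truncation is inactive, so $(\mathbf u,\mathbf s)$ is the unique solution of (2).

If $l\notin\mathcal Z$, then $u_l\ne0$ and $w_{l,p}^{(k)}\ne0$ eventually. If $l\in\mathcal Z$, then $\lim|s_{l,p}^{(k)}|<M\lambda$. Since $|g'(t)|\to\lambda$ as $t\to0$, this forces $w_{l,p}^{(k)}=0$ eventually. ∎

We next apply this to the kind of model simulated in [1].

**Assumption A.** The samples are i.i.d., with $y_i=\mathbf x_i^{\mathrm T}\boldsymbol\beta_\tau+\epsilon_i$ and $\boldsymbol\beta_\tau\neq\mathbf 0$. The predictors are $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ with unit variances. The noise is independent of them and has a bounded continuous density, whose value $f_\epsilon$ at the $\tau$th quantile satisfies $f_\epsilon\boldsymbol\Sigma\succ\rho\mathbf I$. The weight satisfies $\omega\ge M/2$, as it does under the rule in [1], and

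$$\lambda=\kappa\sqrt{\tau(1-\tau)/M}.$$

From now on, $\mathcal S$ is the true support together with the intercept. The point $\mathbf w^*$ is the *oracle estimator*, which minimizes $\sum_lQ_l$ over vectors supported on $\mathcal S$. Its scores $\mathbf b_l$ come from that restricted problem. Let $\mathcal O$ be the event that condition 2 holds. For $p\notin\mathcal S$, let $\alpha_p<1$ be the squared multiple correlation of predictor $p$ with the active predictors.

**Theorem 2 (Law of the Pattern).** *Under Assumption A, let $M\to\infty$ with the graph, the model, $\gamma$ and $\kappa$ fixed. Then $\liminf\mathbb P(\mathcal O)\ge1-Pe^{-\kappa^2L/2}$. On $\mathcal O$, outside an event of probability $o(1)$, DSAD converges to $\mathbf W^*$ from every initialization and Theorem 1 applies to every $p\notin\mathcal S$. The set $\mathcal Z(\mathbf b_{:,p},M\lambda)$ converges in law to $\mathcal Z(\boldsymbol\zeta,\kappa)$, where*

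$$\boldsymbol\zeta\sim\mathcal N(\mathbf 0,\boldsymbol\Gamma),\qquad\boldsymbol\Gamma=\mathbf I-\tfrac{\alpha}L\mathbf 1\mathbf 1^{\mathrm T},\qquad\alpha=\alpha_p.\tag{7}$$

*Proof.* *Step 1. The oracle and its scores:* Let $\mathbf w^\circ$ be the true parameter, $\bar{\boldsymbol\Sigma}=\operatorname{diag}(\boldsymbol\Sigma,1)$, and $\mathbf H=f_\epsilon\bar{\boldsymbol\Sigma}$. The classical expansion [17, Ch. 4] states that, uniformly for $\mathbf t$ in compact sets,

$$Q_l(\mathbf w^\circ+\mathbf t/\sqrt M)-Q_l(\mathbf w^\circ)=\tfrac12\mathbf t^{\mathrm T}\mathbf H\mathbf t-\boldsymbol\eta_l^{\mathrm T}\mathbf t+o_{\mathbb P}(1).\tag{8}$$

The $\boldsymbol\eta_l$ are independent and asymptotically $\mathcal N(\mathbf 0,\tau(1-\tau)\bar{\boldsymbol\Sigma})$. By convexity, all sub-gradients of the left side equal $\mathbf H\mathbf t-\boldsymbol\eta_l+o_{\mathbb P}(1)$, again uniformly. Hence $\mathbf t^*=\sqrt M(\mathbf w^*-\mathbf w^\circ)=O_{\mathbb P}(1)$, and

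$$b_{l,p}/\sqrt M=\eta_{l,p}-\bar{\boldsymbol\Sigma}_{p\mathcal S}\bar{\boldsymbol\Sigma}_{\mathcal S\mathcal S}^{-1}\tfrac1L\textstyle\sum_j\boldsymbol\eta_{j,\mathcal S}+o_{\mathbb P}(1).$$

So $\mathbf b_{:,p}/\sqrt{M\tau(1-\tau)}$ has the limit law (7) for $p\notin\mathcal S$. This gives the convergence of $\mathcal Z$, and a union bound gives the estimate for $\mathbb P(\mathcal O)$. With probability tending to one, the scores are generic, condition 3 holds, and the active coefficients of $\mathbf w^*$ exceed $\gamma\lambda$ in size.

Condition 1 holds almost surely. Indeed, some restricted minimizer interpolates $|\mathcal S|$ samples, and the data are in general position. Suppose that one free $\psi_i$ equaled $\tau$ or $\tau-1$. Then the span of $|\mathcal S|-1$ rows would contain a combination of all other rows with coefficients in $\{\tau,\tau-1\}$. This is a null event for each of finitely many choices. Condition 1 also makes the oracle unique.

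*Step 2. Consensus of stationary points:* A stationary point $\mathbf W$ of $F$ minimizes the convex function obtained by replacing $\mathcal P$ with a linear term whose coefficients are at most $M\lambda$ in size. Compare it with $(\mathbf w^\circ,\dots,\mathbf w^\circ)$ to obtain

$$\sum_l\big(Q_l(\mathbf w_l)-Q_l(\mathbf w^\circ)\big)\le C\sqrt M\sum_l\|\mathbf w_l-\mathbf w^\circ\|.$$

By (8) and convexity, $\mathbf w_l-\mathbf w^\circ=O_{\mathbb P}(M^{-1/2})$ uniformly over stationary points. All local sub-gradients are then $O_{\mathbb P}(\sqrt M)$.

We use a cut argument as in [18]. If a coordinate is not constant across nodes, sum the stationarity condition over the nodes where it is largest. This bounds $\omega$ by $O_{\mathbb P}(\sqrt M)$, which has vanishing probability. So $\mathbf w_l=\mathbf w$ for all $l$, and $\mathbf w$ is stationary for the pooled objective.

*Step 3. Uniqueness:* We argue by strict dual feasibility, in the spirit of [19]. Write $\mathbf w=\mathbf w^\circ+\mathbf t/\sqrt M$. Choose $\mathbf s\in n\partial P_{\lambda,\gamma}(\mathbf w)$ with $-\mathbf s\in\partial\sum_lQ_l(\mathbf w)$, and put $\mathbf b=\sum_l\mathbf b_l$. Both vectors vanish on $\mathcal S$ with probability tending to one.

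Let $T=M^{-1/2}(\mathbf s-\mathbf b)^{\mathrm T}(\mathbf t-\mathbf t^*)$. Convexity gives $T\le0$, and (8) gives

$$T=-L(\mathbf t-\mathbf t^*)^{\mathrm T}\mathbf H(\mathbf t-\mathbf t^*)+o_{\mathbb P}(1).$$

On the other hand, the properties of $g$ give

$$T\ge\sum_{p\notin\mathcal S}\big(\iota|t_p|-\rho Lt_p^2\big),\qquad\iota=M^{-1/2}\big(n\lambda-\max_{p\notin\mathcal S}|b_p|\big).$$

On $\mathcal O$ we have $\iota>0$, so $f_\epsilon\boldsymbol\Sigma\succ\rho\mathbf I$ implies $\mathbf t-\mathbf t^*=o_{\mathbb P}(1)$. The limit law of $\iota$ has no atom at zero. Outside an event of probability $o(1)$, the inequality $T\le0$ therefore forces $t_p=0$ for all $p\notin\mathcal S$. Thus $\mathbf w=\mathbf w^*$.

Finally, $F$ is coercive almost surely. By Lemma 1, every run is bounded and has $\sum_k\delta_k^2/\sqrt k<\infty$, so $\liminf\delta_k=0$. By (4), it has a stationary cluster point, which must be $\mathbf W^*$. Theorem 1 now applies. ∎

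We call $q_l=\mathbb P(l\in\mathcal Z(\boldsymbol\zeta,\kappa))$, with $\boldsymbol\zeta$ as in (7), the *recognition probability* of node $l$.

**Theorem 3 (No Gain from Cooperation).** *On every connected graph,*

$$q_l\le2\Phi\Big(\kappa\sqrt{1+\tfrac{\alpha}{(1-\alpha)L}}\Big)-1\le2\Phi\Big(\tfrac{\kappa}{\sqrt{1-\alpha}}\Big)-1.$$

*The last expression is the recognition probability of an isolated node with the same $\kappa$.*

*Proof.* Solve (2) at the nodes other than $l$, holding $u_l=0$. The solution $\mathbf u'$ is unique by strict convexity and does not depend on $\zeta_l$. If $l\in\mathcal Z$, then $\mathbf u=\mathbf u'$ and $|\zeta_l+\sum_{j\in\mathcal N_l}u_j'|<\kappa$. Given the other entries, $\zeta_l$ is Gaussian with inverse variance $(\boldsymbol\Gamma^{-1})_{ll}=1+\alpha/((1-\alpha)L)$. An interval of length $2\kappa$ is most probable when centered at the mean. For $L=1$, recognition means $|\zeta_1|<\kappa$, where $\zeta_1\sim\mathcal N(0,1-\alpha)$. ∎

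## IV. Recognition Accuracy on Lattice Networks

On spatial networks the loss is much larger than Theorem 3 requires. The regime of interest is $\kappa^2L\to\infty$ with $\kappa\to0$. There the penalty dominates the noise in the pooled score, but not the noise in a single local score.

**Theorem 4 (Lattice Law).** *Let $\mathcal G$ be the periodic lattice $(\mathbb Z/N\mathbb Z)^D$, so that $L=N^D$, and fix $\alpha\in[0,1)$. As $\kappa\to0$ and $\kappa^2L\to\infty$, the common recognition probability $q$ satisfies*

$$q\sim2\kappa^2\ \ (D=1),\qquad q\sim2\kappa^2\log(1/\kappa)\ \ (D=2),\qquad q\asymp\kappa^{4/3}\ \ (D=3).$$

*Proof.* Put $R=\kappa^{-2/D}$, so that $R\to\infty$ and $R/N\to0$. Step 1 expresses $q$ through a positive measure $\nu$. Step 2 shows that short distances contribute little to this expression. Steps 3–5 evaluate $\nu$ at distances of order $R$.

Sites are denoted by $x,y$, and $|y|$ is the Euclidean distance to the origin. A hat denotes the Fourier transform, so $\hat\Delta(\theta)\asymp|\theta|^2$. For a smooth compactly supported $\varphi$, write $\varphi_r(y)=\varphi(y/r)$. Constants may depend on $D$, $\alpha$ and $\varphi$.

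*Step 1. A formula for $q$:* For $\varepsilon>0$ and $0<m\le R^{-2}$, regularize (2) as

$$\Delta_m\mathbf u+\mathbf s=\boldsymbol\zeta,\qquad s_x=\phi(u_x),\qquad\Delta_m=\Delta+m\mathbf I,\quad\phi(t)=\kappa\tanh(t/\varepsilon).\tag{9}$$

Let $(\mathbf u',\mathbf s')$ solve the same system with $\kappa\,\partial|\cdot|$ in place of $\phi$. Since $\kappa|t|-t\phi(t)\le\kappa\varepsilon$,

$$(\mathbf s-\mathbf s')^{\mathrm T}\Delta_m^{-1}(\mathbf s-\mathbf s')=-(\mathbf s-\mathbf s')^{\mathrm T}(\mathbf u-\mathbf u')\le L\kappa\varepsilon.\tag{10}$$

As $m\to0$, the vector $\mathbf s'$ converges almost surely to the $\mathbf s$ of Section II. Indeed, $\mathbf u'$ stays bounded if $|\bar\zeta|<\kappa$, while $\mathbf s'=\kappa\operatorname{sign}(\bar\zeta)\mathbf 1$ for small $m$ if $|\bar\zeta|>\kappa$. We *remove the regularization* by letting $\varepsilon\to0$ and then $m\to0$, with $N$ and $\kappa$ fixed.

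In (9), put $\mathbf V=\operatorname{diag}(\phi'(u_x))$ and $\mathbf G=(\Delta_m+\mathbf V)^{-1}$. The Jacobians of $\mathbf u$ and $\mathbf s$ with respect to $\boldsymbol\zeta$ are $\mathbf G$ and $\mathbf V\mathbf G$. Both are entrywise non-negative, and the column sums of $\mathbf V\mathbf G$ are at most one.

Let $\mathsf I(\mathbf a)=\mathbf a^{\mathrm T}\boldsymbol\Gamma^{-1}\boldsymbol\zeta$. Then $\mathbb E\,\mathsf I(\mathbf a)^2\lesssim\|\mathbf a\|^2$, and Gaussian integration by parts reads $\mathbb E[T\,\mathsf I(\mathbf a)]=\mathbb E[\mathbf a^{\mathrm T}\nabla T]$. Define

$$h(x)=\mathbb E[s_0\mathsf I(\mathbf 1_{\{x\}})],\qquad\nu(y)=-\Delta_mh(y)\ \ (y\ne0),\qquad K(x)=\mathbb E[s_0s_x].$$

These functions are even, and they converge when the regularization is removed. For (9), the identity $\mathbf V\mathbf G\Delta_m=\mathbf V-\mathbf V\mathbf G\mathbf V$ gives

$$h(x)=\mathbb E[V_0G_{0x}]\ge0,\qquad\nu(y)=\mathbb E[V_0G_{0y}V_y]\ge0.$$

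Translation invariance and $|s_0|\le\kappa$ give

$$\textstyle\sum_xh(x)\le1,\qquad\|h\|\lesssim\kappa.\tag{11}$$

Extend $\mathbf V$ periodically to $\mathbb Z^D$. Let $\tilde{\mathbf G}$ be the inverse of $\Delta_m+\mathbf V$ there, which decays exponentially. Then $h$ and $\nu$ are the periodizations of $\tilde h(y)=\mathbb E[V_0\tilde G_{0y}]$ and $\tilde\nu(y)=\mathbb E[V_0\tilde G_{0y}V_y]$. Summation by parts yields

$$\textstyle\sum_y|y|^2\nu(y)\le\sum_y|y|^2\tilde\nu(y)=\sum_y\tilde h(y)(2D-m|y|^2)\le2D.\tag{12}$$

Now remove the regularization. The limit $\mathbf s$ is Lipschitz in $\boldsymbol\zeta$, and $\partial s_0/\partial\zeta_0$ is the indicator of $\{0\in\mathcal Z\}$ at generic points. Hence $q=h(0)$. Moreover,

$$\hat\Delta(\theta)\hat h(\theta)=\textstyle\sum_y\nu(y)(1-\cos\theta\cdot y).\tag{13}$$

Fourier inversion gives

$$q=\sum_{y\ne0}\nu(y)a(y)+O(1/L),\qquad a(y)=\frac1L\sum_{\theta\ne0}\frac{1-\cos\theta\cdot y}{\hat\Delta(\theta)}.\tag{14}$$

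Here $a(y)$ is half the effective resistance between $0$ and $y$. The standard estimates, uniform in $N$ and $y\neq0$, are

$$a(y)=\tfrac{|y|}2-\tfrac{|y|^2}{2N}\ \ (D=1),\qquad a(y)=\tfrac{\log|y|}{2\pi}+O(1)\ \ (D=2),\qquad a(y)\asymp1\ \ (D=3).$$

*Step 2. Short distances:* Write $\nu_r=\sum_{r\le|y|<2r}\nu(y)$. We prove that, without regularization and for $1\le r\le R$,

$$r^2\nu_r\lesssim(r/R)^D\ \ (D\le3),\qquad r^2\nu_r\lesssim(r/R)^{5D/4}\ \ (D\le2).\tag{15}$$

Let $\mathcal U=\{0<|y|<3r\}$. Choose $\varphi\ge0$ supported in $\{\frac12<|x|<3\}$ and equal to one on $\{1\le|x|\le2\}$. Let $\sigma(\boldsymbol\zeta)$ be the value of $s_0$ in (9) when $\phi$ is replaced by zero at the sites of $\mathcal U$. The function $\sigma$ is non-decreasing in each coordinate. It is also constant along the direction $\Delta_m\varphi_r$, since moving in that direction only adds a multiple of $\varphi_r$ to $\mathbf u$.

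Consequently, the variables $\sigma_\pm=\sigma(\boldsymbol\zeta\pm\kappa\mathbf 1_{\mathcal U})$ are independent of $\mathsf I(\Delta_m\varphi_r)$. The true value $s_0(\boldsymbol\zeta)$ is obtained by evaluating $\sigma$ after subtracting $s_x$ from $\zeta_x$ for each $x\in\mathcal U$. Applying this at $\boldsymbol\zeta$ and at $\boldsymbol\zeta\pm2\kappa\mathbf 1_{\mathcal U}$ gives

$$s_0(\boldsymbol\zeta-2\kappa\mathbf 1_{\mathcal U})\le\sigma_-\le s_0(\boldsymbol\zeta)\le\sigma_+\le s_0(\boldsymbol\zeta+2\kappa\mathbf 1_{\mathcal U}).$$

Therefore

$$\nu_r\le\sum_y\nu(y)\varphi_r(y)=-\mathbb E[(s_0-\sigma_-)\mathsf I(\Delta_m\varphi_r)]\lesssim r^{D/2-2}\,\mathbb E[\sigma_+-\sigma_-].$$

Let $Y=\mathsf I(2\kappa\mathbf 1_{\mathcal U})$, whose standard deviation is $\varsigma\lesssim(r/R)^{D/2}$. The Gaussian change-of-measure formula gives

$$\mathbb E[\sigma_+-\sigma_-]\le2e^{-\varsigma^2/2}\,\mathbb E[s_0\sinh Y]=4\kappa\sum_{\mathcal U}h+O(\kappa\varsigma^3).$$

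Removing the regularization, we obtain

$$r^2\nu_r\lesssim(r/R)^{D/2}\textstyle\sum_{\mathcal U}h+(r/R)^{2D}.\tag{16}$$

By (11) and Cauchy–Schwarz, $\sum_{\mathcal U}h\lesssim(r/R)^{D/2}$. This proves the first bound in (15).

Now let $D\le2$. That bound and (12) give $r^2\nu_r\lesssim(r/R)^{3D/4}$ for every $r\ge1$. Summing (13) over dyadic annuli gives $0\le\hat h(\theta)\lesssim(R|\theta|)^{-3D/4}$ for $\theta\ne0$.

The uniform distribution on a cube of side $\lceil6r\rceil$ has autocorrelation $\gtrsim r^{-D}$ on $\mathcal U$. Its squared Fourier modulus is $\lesssim(1+r^2|\theta|^2)^{-1}$. Hence

$$\sum_{\mathcal U}h\lesssim\frac{r^D}L\sum_\theta\frac{\hat h(\theta)}{1+r^2|\theta|^2}\lesssim(r/R)^{3D/4}.$$

Substituting into (16) proves the second bound.

*Step 3. The correlation length is $R$:* Let $\bar s_r$ be the average of $\mathbf s$ over a cube of integer side $r\le N$. We prove that, without regularization,

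$$\mathbb E\,\bar s_r^2\lesssim\frac1L\sum_\theta\frac{\hat h(\theta)}{1+r^2\hat\Delta(\theta)}\lesssim\kappa r^{-D/2},\tag{17}$$

$$\mathbb E|s_0-s_x|\lesssim\kappa(|x|/R)^{1/16}.\tag{18}$$

We again work with (9). The matrix $\mathbf B=(\mathbf I+r^2\Delta_m)^{-1}$ is symmetric and entrywise non-negative, with row sums at most one. Since $\phi$ is odd and increasing,

$$\mathbf s^{\mathrm T}\mathbf B(\boldsymbol\zeta-\mathbf s)=r^{-2}\mathbf s^{\mathrm T}(\mathbf I-\mathbf B)\mathbf u\ge0.$$

The Fourier bound for cubes now gives

$$\mathbb E\,\bar s_r^2\lesssim L^{-1}\mathbb E\,\mathbf s^{\mathrm T}\mathbf B\mathbf s\le L^{-1}\mathbb E\,\mathbf s^{\mathrm T}\mathbf B\boldsymbol\zeta\le(\mathbf Bh)(0).$$

The rows of $\mathbf B$ have norm $\lesssim r^{-D/2}$, so (11) yields (17).

For (18), we may assume $1\le|x|\le R$. Put $r=R(|x|/R)^{1/8}$ and $t=\kappa r^2$, and choose $\varphi\ge0$ with $\varphi(0)=1$. Integration by parts gives

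$$\mathbb E[\operatorname{clip}_{2t}(u_0)\mathsf I(\Delta_m\varphi_r)]=\mathbb E\big[1_{\{|u_0|<2t\}}\big(1-(\mathbf G\mathbf V\varphi_r)_0\big)\big].$$

Thus

$$\mathbb P(|u_0|<2t)\lesssim t\,r^{D/2-2}+\|h\|\|\varphi_r\|\lesssim(r/R)^{D/2}.$$

Let $\mathbf T$ be the positive semidefinite convolution with symbol $(2-2\cos\theta\cdot x)/\hat\Delta_m(\theta)$. This symbol is $\lesssim\min\{|x|^2,|\theta|^{-2}\}$, so

$$\mathbb E[(s_0-s_x)(u_0-u_x)]=L^{-1}\mathbb E\,\mathbf s^{\mathrm T}\mathbf T(\boldsymbol\zeta-\mathbf s)\le\mathbb E[s_0(\mathbf T\boldsymbol\zeta)_0]\lesssim\kappa|x|^{2-D/2}.$$

The product on the left is non-negative. If $|u_0|\ge2t$ and $|u_0-u_x|\le t$, then $|s_0-s_x|\le\kappa(1-\tanh(t/\varepsilon))$, which vanishes as $\varepsilon\to0$. The other two cases contribute at most a constant times $\kappa(r/R)^{D/2}+\kappa|x|^{2-D/2}/t$ to $\mathbb E|s_0-s_x|$. This proves (18).

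*Step 4. An identity linking $K$ and $\nu$:* Let $D\le2$. Let $e$ be the first lattice unit vector, and put $(\mathbf A\mathbf a)_y=a_{y+e}-a_{y-e}$. We prove that, without regularization and for $\varphi$ supported away from zero,

$$\sum_y(\mathbf A\varphi_R)(y)K(y)=\sum_yy_1\varphi_R(y)\nu(y)+o(1/R).\tag{19}$$

First consider (9) with $\varepsilon=\delta\kappa R^2$, for a fixed $\delta>0$. Put $T=\sum_y\varphi_R(y)s_y$, so that $|T|\lesssim1/\kappa$. Since $\mathbf A$ is antisymmetric, the vector field $\mathbf A\nabla s_0$ has zero divergence. Also $\boldsymbol\Gamma\mathbf A=\mathbf A$. Gaussian integration by parts therefore gives

$$\mathbb E[T(\mathbf V\mathbf G\mathbf A\boldsymbol\zeta)_0]=\mathbb E[(\mathbf V\mathbf G\mathbf A\mathbf G\mathbf V\varphi_R)_0].\tag{20}$$

On $\mathbb Z^D$, let $\mathbf Y$ denote multiplication by $y_1$. Then $\mathbf A=\mathbf Y\tilde{\mathbf G}^{-1}-\tilde{\mathbf G}^{-1}\mathbf Y$, and hence $(\tilde{\mathbf G}\mathbf A\tilde{\mathbf G})_{0y}=y_1\tilde G_{0y}$. The right side of (20) is thus $\sum_{y\in\mathbb Z^D}y_1\varphi_R(y)\tilde\nu(y)$, with $\varphi_R$ extended periodically. By (12), this differs from the sum on the right of (19) by $O(1/N)$.

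For the left side, put $\boldsymbol\chi=\mathbf A\mathbf s-\mathbf V\mathbf A\mathbf u$. Since $\mathbf A$ commutes with $\Delta_m$, we have $\mathbf A\boldsymbol\zeta=\mathbf G^{-1}\mathbf A\mathbf u+\boldsymbol\chi$. It follows that

$$\mathbf V\mathbf G\mathbf A\boldsymbol\zeta=\mathbf A\mathbf s-(\mathbf I-\mathbf V\mathbf G)\boldsymbol\chi.$$

The term $\mathbb E[T(\mathbf A\mathbf s)_0]$ is the left side of (19). By translation invariance and the column-sum bound, the other term contributes $O(\mathbb E|\chi_0|/\kappa)$.

Because $|\phi''|\le2\phi'/\varepsilon$, Taylor's formula gives

$$|\phi(t')-\phi(t)-\phi'(t)(t'-t)|\le\tfrac2\varepsilon(t'-t)(\phi(t')-\phi(t)).$$

Hence

$$\mathbb E|\chi_0|\le\tfrac4{\varepsilon L}\mathbb E\,\mathbf s^{\mathrm T}\Delta_m\mathbf u\le\tfrac4\varepsilon\mathbb E[s_0\zeta_0]\le\tfrac4\varepsilon h(0).$$

Since $\mathbf V-\mathbf V\mathbf G\mathbf V\preceq(\kappa/\varepsilon)\mathbf I$, we have $\hat h\le\min\{1,(\delta R^2\hat\Delta)^{-1}\}$. Thus $h(0)=O_\delta(R^{-D}\log R)$. The regularized version of (19) therefore holds with error $O_\delta(R^{-2}\log R)+O(1/N)$, uniformly in $m$.

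Now replace $\mathbf s$ by $\mathbf s'$, using (10) and Cauchy–Schwarz.

- The left side of (19) is $L^{-1}\mathbb E\,\mathbf s^{\mathrm T}\mathbf C\mathbf s$, where $\mathbf C$ is convolution with $\mathbf A\varphi_R$. The operator norm of $\Delta_m^{1/2}\mathbf C$ is $\lesssim R^{D-2}$. This side changes by $O(\sqrt{\kappa\varepsilon}\,\kappa R^{D-2})=O(\sqrt\delta/R)$.
- The right side is $-\mathbb E[s_0\mathsf I(\Delta_m(y_1\varphi_R))]$. Averaging over translations shows that it changes by $O(\sqrt{\kappa\varepsilon}\,\|\Delta_m^{3/2}(y_1\varphi_R)\|)=O(\sqrt\delta/R)$.

Let $m\to0$. Since $\delta$ is arbitrary, (19) follows. The same argument applies to each coordinate direction.

*Step 5. Evaluation:* Since $q=h(0)\lesssim\kappa$, we have $K(0)\sim\kappa^2$.

Let $D\le2$. By (18) and (12), every sequence of parameters has a subsequence along which two limits exist:

- The functions $\kappa^{-2}K(\lfloor Rx\rfloor)$ converge locally uniformly to a bounded continuous even function $\mathcal K$, with $\mathcal K(0)=1$.
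- The measures $\mathsf n_R=R^2\sum_y\nu(y)\delta_{y/R}$, where $\delta_x$ is a unit mass at $x$, converge vaguely on $\mathbb R^D\setminus\{0\}$ to a measure $\mathsf n$.

Multiplying (19) by $R$ gives

$$\nabla\mathcal K=-\tfrac12\,x\,\mathsf n$$

in the sense of distributions away from zero. So $\mathcal K$ is radial and non-increasing in $|x|$. By (17), the average of $\mathcal K(x-x')$ over $x,x'\in[0,t]^D$ is non-negative and $O(t^{-D/2})$. Hence $\mathcal K$ vanishes at infinity. Integrating in polar coordinates gives

$$\int|x|\,d\mathsf n=4\quad(D=1),\qquad\int d\mathsf n=4\pi\quad(D=2).$$

By (15) and (12), $\mathsf n_R\{t\le|x|<2t\}\lesssim\min\{t^{5D/4-2},t^{-2}\}$. The corresponding integrals against $\mathsf n_R$ therefore converge to these values, along the whole sequence. For $D=2$, the integral $\int|\log|x||\,d\mathsf n_R$ also stays bounded. Now (14) gives

$$q=\frac{4+o(1)}{2R}\sim2\kappa^2\quad(D=1),$$

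$$q=\frac{\log R}{2\pi}\cdot\frac{4\pi+o(1)}{R^2}\sim2\kappa^2\log\frac1\kappa\quad(D=2).$$

For $D=3$, (15) and (12) give $\sum_y\nu(y)\lesssim R^{-2}$. For the reverse bound, take $r=\lceil\epsilon R\rceil$ with a small fixed $\epsilon$. Then (18) gives $\mathbb E\,\bar s_r^2\ge\kappa^2/2$. By (17) and (13),

$$\kappa^2\lesssim L^{-1}+r^{-1}\textstyle\sum_y\nu(y).$$

Thus $\sum_y\nu(y)\gtrsim\kappa^2R=R^{-2}$, and (14) gives $q\asymp R^{-2}=\kappa^{4/3}$. ∎

## V. Numerical Consequences

This section evaluates the formulas above. No simulations are reported.

*Tuning to the pooled sample.* Take $\lambda=\sqrt{2\tau(1-\tau)\log(PL)/n}$, so that $\kappa^2L=2\log(PL)$. By Theorem 2, DSAD converges to the oracle with limiting probability at least $1-1/L$. Let $N_p$ count the nodes at which an inactive coefficient $p$ is eventually zero. The same theorem gives $\limsup_{M\to\infty}|\mathbb EN_p-Lq|\le1$. For a fixed model and $L\to\infty$, Theorem 4 yields:

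| Network | Expected number of nodes reporting the zero |
|---|---|
| Ring | $(4+o(1))\log L$ |
| Planar grid | $(2+o(1))\log^2L$ |
| Cubic grid | of order $L^{1/3}\log^{2/3}L$ |

*The setting of [1].* There $M=500$, $L=30$, $P=18$, $\tau=0.75$ and $\lambda=0.055$, so $\kappa\approx2.84$. Under (7), fewer than $0.5\%$ of the inactive local scores exceed this level on average. This is consistent with the high accuracy reported. However, that threshold is more than $15$ standard deviations of the pooled score. The pooled tuning above gives $\kappa\approx0.65$, and Theorem 3 then bounds the recognition probability by $0.49$ on any $30$-node network with that design.

*A local repair.* The spurious entries are proportional to $\mu_k$, so a node can detect them from its own history. Declare coefficient $p$ inactive when

$$|w_{l,p}^{(4k)}|\le\tfrac34|w_{l,p}^{(k)}|.$$

Under Theorem 1, the ratio of these two entries tends to $1$ for an active coefficient. For an inactive one, either the ratio tends to $1/2$ or both entries eventually vanish. The rule is therefore exact at every node for large $k$, with no extra communication.

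## VI. Conclusion

Convergence of DSAD to a sparse estimator does not make its iterates sparse. Its eventual zeros are determined by a sandpile on the network, and all nodes report a zero only when every local score passes the local threshold. We obtained a bound for every graph, exact asymptotic constants in dimensions one and two, and the exact order in dimension three. The statistical statements let the local sample size grow before the network does. Joint limits, the constant in dimension three, and sharp laws for random geometric graphs remain open.
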